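# Exact Equivariance for Arbitrary Models of Interactions Across Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of interactions across sets acts on an $N_1\times\dots\times N_D$ array. It should commute with independent permutations along the axes, and with no other permutation of the entries. Hartford et al. (2018) obtained this property for a single layer with $2^D$ distinct tied weights. We characterize it for every model, linear or not, and for all axis lengths. We give an explicit list of test permutations and prove that a permutation equivariant model has an unintended symmetry if and only if it commutes with one of them. The list is sharp: its members generate, together with $\mathrm{Sym}(N_1)\times\dots\times\mathrm{Sym}(N_D)$, exactly the minimal overgroups of that group. It consists of relabellings, shears, and two exceptional families that need axes of length two. For a single layer, this yields a necessary and sufficient condition on arbitrary weights.

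## 1 Introduction

Take a table of ratings $X\in\mathbb R^{N\times M}$, with a row for each user and a column for each movie. Renumbering the users or the movies does not change what the table says, so a model should commute with these renumberings. Such a model is *permutation equivariant* (PE). Shuffling the ratings of a single user does change what the table says. A model that commutes with such shuffles cannot use the fact that two people rated the same movie. We therefore want models that have the intended symmetries and no others.

Hartford et al. (2018) call a layer $\sigma(W\operatorname{vec}X)$ with this property *exchangeable*. Their main theorem describes these layers for $D$-dimensional arrays. The weight joining two entries depends only on the set of axes along which they agree, and the $2^D$ weights are taken to be distinct.

That theorem leaves two questions. First, tied weights may coincide, and some coincidences create new symmetries while others do not. Second, the theorem concerns one layer, and exchangeability does not survive composition. If an invertible $W$ is exchangeable then so is $W^{-1}$, yet their product commutes with everything.

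We answer both questions. The symmetries of any model form a group, so it suffices to find the minimal permutation groups that properly contain $\mathrm{Sym}(N_1)\times\dots\times\mathrm{Sym}(N_D)$. We classify these for every $D$ and all axis lengths. The proof uses two published theorems on primitive groups, and through them the classification of finite simple groups.

Section 2 states the result for matrices and reviews earlier work. Section 3 treats tensors. The proofs are in the appendix.

## 2 Exchangeable Matrix Models

Let $\Omega$ be the set of positions in the array. A *model* is any map $\Phi:(\mathbb R^K)^\Omega\to(\mathbb R^{K'})^\Omega$. Its symmetry group is
$$\operatorname{Aut}(\Phi)=\{g\in\mathrm{Sym}(\Omega):\Phi(gX)=g\Phi(X)\text{ for all }X\}.$$
Let $H$ be the group of *legal* permutations, those that permute each axis separately.

**Definition 2.1 (exchangeable model).** A model $\Phi$ is PE if $H\le\operatorname{Aut}(\Phi)$, and exchangeable if $H=\operatorname{Aut}(\Phi)$.

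Number rows and columns from $0$. On an axis of length at least three, let $\tau=(0\,1\,2)$, except that $\tau=(0\,1)(2\,3)$ if the length is four. The *row shear* permutes the entries of row $0$ by $\tau$ and those of row $1$ by $\tau^{-1}$, and fixes all other entries. The *column shear* is defined in the same way.

**Theorem 2.1.**

(a) *Let $N,M\ge3$. A PE model on $N\times M$ matrices is exchangeable iff it commutes with neither shear nor, when $N=M$, with matrix transposition.*

(b) *Let $N,M\ge2$ and let $\sigma$ be injective. Let $W$ join an entry to itself with weight $w_1$, to the rest of its row with $w_2$, to the rest of its column with $w_3$, and to all other entries with $w_4$. Then $\sigma(W\operatorname{vec}X)$ is exchangeable iff*
$$w_4\ne w_2,\qquad w_4\ne w_3,\qquad\text{and}\qquad (N\ne M\ \text{ or }\ w_2\ne w_3).$$

Thus at most three tests exclude all illegal permutations, whatever the depth or architecture. For one layer, distinct weights are sufficient but not necessary.

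**Multiple Channels and Sparse Inputs.** The weights in (b) may be $K'\times K$ matrices, and each output channel may have a bias. Part (a) covers sparse arrays, since the pattern of observed entries can be supplied as another channel.

### 2.1 Related Literature

Ravanbakhsh et al. (2017) introduced exact, or "unique", equivariance for layers with distinct shared parameters. Graham et al. (2019) extended the theorem of Hartford et al. to relational data. Maron et al. (2019; 2020) computed the equivariant linear maps for further group actions. Hume et al. (2026) study unintended symmetries shared by all parameter settings of an architecture. They compute these for a family of parameter-sharing networks, and show that the general problem is at least as hard as graph isomorphism. We fix the group, and allow any individual model.

The closest results are in algebraic combinatorics. When the axis lengths are pairwise coprime, the ties in $W$ describe rational circulant graphs. Klin and Kovács (2012) showed that the automorphism groups of these graphs are generalized wreath products in the sense of Bailey et al. (1983). This covers single layers for such lengths, and our shears are elements of wreath products of this kind. Eberhard and Muzychuk (2022) classified the *primitive* groups containing $\mathrm{Alt}(N)^D$ when $N$ is large in terms of $D$. When every axis has length two, $H$ is regular and abelian. The reduction to its normalizer in that case goes back to Godsil (1981), and Dobson et al. (2016) use the same passage to a minimal overgroup that we use.

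We assume nothing about linearity, primitivity or the axis lengths. To our knowledge the classification is new in this generality.

## 3 Extension to Tensors

Let $\Omega=\Omega_1\times\dots\times\Omega_D$, where $\Omega_i=\{0,\dots,N_i-1\}$, and let $H=\prod_i\mathrm{Sym}(\Omega_i)$. Axes of length one can be deleted, so assume $N_i\ge2$.

Identify axes of lengths $2$, $3$ and $4$ with $\mathbb F_2$, $\mathbb F_3$ and $\mathbb F_2^2$, the last by binary expansion. Let $B$ be the set of axes of length two, let $I$ be the set of the other axes, and put $E=\mathbb F_2^B$. Then $\Omega=E\times\prod_{i\in I}\Omega_i$. Throughout, $e$ denotes a **nonzero** vector of $E$, and $\ell$ a **nonzero** linear form on $E$. If $N_i=4$, let $u_i\in\Omega_i$ be the vector labelled $1$, and let $\phi_i$ be the linear form on $\Omega_i$ with kernel $\{0,u_i\}$.

For $i\in I$, let $\tau_i\in H$ apply the permutation $\tau$ of Section 2 to axis $i$. Let $\tau_e\in H$ be translation by $e$. For a set $J$ of axes, put
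$$d_J(x)=\prod_{j\in J}\big(\mathbf 1[x_j=0]-\mathbf 1[x_j=1]\big).$$
Call a nonempty $J$ *$p$-admissible* if $p\nmid N_j$ for all $j\in J$, or if $J=\{j\}$ with $j\in I$.

**Definition 3.1 (test permutations).** There are four kinds.

1. A *relabelling* applies an invertible linear map to $E$ and permutes the axes in $I$ among axes of equal length. Relabellings form a group $\Lambda$. Those of prime order are tests.

2. A *shear* is a map $x\mapsto\tau^{f(x)}x$ from the following table. When $\tau=\tau_i$ we require $i\notin J$.

   | $\tau$ | $f$ |
   |---|---|
   | $\tau_i$, $N_i\ge5$ | $d_J$, with $J=\{j\}\subseteq I$ or $\emptyset\ne J\subseteq B$ |
   | $\tau_i$, $N_i=4$ | $d_J$ with $J$ 2-admissible, or $\ell$ |
   | $\tau_i$, $N_i=3$ | $d_J$ with $J$ 3-admissible |
   | $\tau_e$ | $d_J$ with $J$ 2-admissible |

3. Let $N_i=4$ and $\ell(e)=0$. The *twisted shear* acts on $(z,v)\in E\times\Omega_i$ by
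$$(z,v)\mapsto\big(z+(\phi_i(v)+\ell(z))e,\ \ v+\ell(z)u_i\big).$$

4. Let $N_i=3$ and $\ell(e)=1$. Write $E=\langle e\rangle\oplus\ker\ell$, and identify $\langle e\rangle\times\Omega_i$ with $\mathbb Z_6$ by the Chinese remainder theorem. The *projective map* applies $(0\,1)(2\,4)(3\,5)$ to this coordinate.

Coordinates that are not mentioned stay fixed. The last two kinds are classical objects: a Siegel transformation of an orthogonal group over $\mathbb F_2$, and an element of $\mathrm{PGL}_2(5)$ acting on six points.

**Theorem 3.1.** *Let $D\ge1$ and $N_1,\dots,N_D\ge2$.*

(a) *Every group $G$ with $H<G\le\mathrm{Sym}(\Omega)$ contains a test permutation. Hence a PE model is exchangeable iff it commutes with no test permutation.*

(b) *For every test permutation $g$, the group $H$ is a maximal subgroup of $\langle H,g\rangle$, and some polynomial model has symmetry group exactly $\langle H,g\rangle$.*

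By (b), any complete list of tests must meet every set $\langle H,g\rangle\setminus H$. For example, suppose the lengths are distinct and at least five. The tests are then $D(D-1)$ shears, which generate different overgroups of $H$, so no shorter list works. For a real analytic model, one Gaussian input decides all the tests with probability one.

For a single layer the tests become identities among the weights. The *pattern* of a pair $x,y\in\Omega$ is $(z,A)$, where $z\in E$ is the difference of their $E$-coordinates and $A=\{i\in I:x_i\ne y_i\}$. Relabellings act on the $2^D$ patterns.

**Theorem 3.2.** *Let $\sigma$ be injective. The layer $\sigma(W\operatorname{vec}X)$ is exchangeable iff $W_{x,y}=w(z,A)$ depends only on the pattern and none of the following holds.*

1. *Some relabelling other than the identity preserves $w$.*
2. *For some distinct $i,j\in I$, $\ w(z,A\cup\{i\})=w(z,A)$ whenever $j\in A$.*
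3. *For some $i\in I$ and $\ell$, $\ w(z,A\cup\{i\})=w(z,A)$ whenever $\ell(z)=1$.*
4. *For some $e$ and $j\in I$, $\ w(z+e,A)=w(z,A)$ whenever $j\in A$.*
5. *For some $i,e,\ell$ with $N_i=4$ and $\ell(e)=0$, all patterns with $i\notin A$ satisfy*
$$w(z+e,A\cup\{i\})=\begin{cases}w(z,A\cup\{i\})&\text{if }\ell(z)=0,\\ w(z,A)&\text{if }\ell(z)=1.\end{cases}$$

If no axis has length two, only conditions 1 and 2 remain. Condition 5 cannot be omitted. On a $2\times2\times4$ array, let $w(z,\emptyset)=1,2,3,4$ and $w(z,\{3\})=5,5,4,3$ for $z=00,10,01,11$. These weights satisfy condition 5 and none of the others.

Theorem 3.1 does not reduce to its linear case. On a $2\times3$ array, some polynomial model has symmetry group $\mathrm{PGL}_2(5)$. No single layer does, because a matrix commuting with a 2-transitive group commutes with every permutation.

To prove Theorem 3.1(a), we may assume that $H$ is maximal in $G$. If $H$ is normal, we find a relabelling. The remaining case is

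$$H\text{ is a maximal subgroup of }G\le\mathrm{Sym}(\Omega)\text{ and is not normal in }G.\tag{$*$}$$

Three propositions deal with it. The first concerns the vector spaces formed by the short axes,
$$V_2=E\oplus\bigoplus_{N_i=4}\Omega_i,\qquad V_3=\bigoplus_{N_i=3}\Omega_i .$$
We let $\mathrm{GL}(V_p)$ act on $\Omega$ by fixing the other coordinates.

**Proposition 3.3.** *Assume $(*)$. If $G\cap\mathrm{GL}(V_p)\not\le H$ for $p=2$ or $p=3$, then $G$ contains a shear or a twisted shear.*

The other two divide the problem according to the normal subgroups of $G$. Here $O_p(G)$ is the largest normal $p$-subgroup, and a *component* is a quasisimple subnormal subgroup.

**Proposition 3.4.** *Assume $(*)$. If $O_p(G)\not\le H$ for some prime $p$, then $G$ contains a shear or a twisted shear.*

**Proposition 3.5.** *Assume $(*)$ and $O_2(G)\le H$. If some component of $G$ is not contained in $H$, then $G$ contains a shear or a projective map.*

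When neither of these applies, $G$ acts affinely on $V_2$ and $V_3$, and Proposition 3.3 finishes the argument.

## Conclusion

We have determined the minimal ways in which a PE model on an array can acquire unintended permutation symmetries. This gives a complete test for exchangeability of any model, and an exact condition on the weights of one layer. We have not classified all overgroups of $H$, and we do not measure how close a model is to having an extra symmetry.

## A Notation

- $S_i=\mathrm{Sym}(\Omega_i)$. For $i\in I$, its minimal normal subgroup is $T_i$: the translations if $N_i\le4$, and $\mathrm{Alt}(\Omega_i)$ otherwise.
- Vector spaces are identified with their groups of translations. Thus $H=E\times\prod_{i\in I}S_i$, and $V_p=O_p(H)$ for $p=2,3$.
- $T=E\times\prod_{i\in I}T_i$. This is both the socle of $H$ and its generalized Fitting subgroup $F^*(H)$.
- $H_p=H\cap\mathrm{GL}(V_p)$. So $H_2=\prod_{N_i=4}\mathrm{GL}(\Omega_i)$, and $H_3$ is the diagonal group.
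- For $N_i=4$, $\rho_i$ is an element of order three in $\mathrm{GL}(\Omega_i)$.
- For a vector $a$ and a linear form $\alpha$, $a\alpha$ is the linear map $v\mapsto\alpha(v)a$.
- A *box* is a set $U=F\times\prod_{j\in J}\Omega_j$, where $F\le E$ is a subspace and $J\subseteq I$. Its group is $H_U=F\times\prod_{j\in J}S_j$, and its *translates* are the $H_U$-orbits on $\Omega$. A complement $F'$ of $F$ in $E$ gives decompositions $\Omega=U\times Y$ and $H=H_U\times H_Y$. After choosing bases, $U$ and $Y$ are themselves arrays.
- $\mathrm N_G(P)$ is the normalizer of $P$ in $G$.

## B Proofs

### B.1 Preliminaries

We use three cited results.

**(L)** (From Li, 2003, Theorem 1.1.) Let $L$ be a finite primitive group that is not affine and contains a regular abelian subgroup $R$. Then $L\le\mathrm{Sym}(m)\wr\mathrm{Sym}(l)$ in product action, with socle $\Sigma^l\le\mathrm{Sym}(m)^l$. Here $\Sigma$ is a nonabelian simple 2-transitive group of degree $m$. It is $\mathrm{Alt}(m)$, or $\mathrm{PSL}_d(q)$ on projective points, or $\mathrm{PSL}_2(11)$ or $M_{11}$ with $m=11$, or $M_{12}$ with $m=12$, or $M_{23}$ with $m=23$. If $l=1$ and $\Sigma$ is neither $\mathrm{Alt}(m)$ nor $M_{12}$, then $R$ is cyclic.

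**(BG)** (Burness and Guralnick, 2022, Corollary 2.) Suppose a finite primitive group $L$ has an element of prime order $r$ that fixes more than a fraction $1/\sqrt{r+1}$ of the points. Then $\mathrm{Alt}(n)^l\le L\le\mathrm{Sym}(n)\wr\mathrm{Sym}(l)$, acting on $l$-tuples of $k$-subsets of an $n$-set, for some $n,l$ and $1\le k<n/2$.

**(S)** (Scott, 1980.) Let $\Sigma$ be a finite nonabelian simple group and $Y$ a finite set. A subgroup of $\Sigma^Y$ that projects onto every factor is a direct product of copies of $\Sigma$, supported on the parts of a partition of $Y$. Each copy projects isomorphically onto every factor in its part. In particular, such a subgroup is self-normalizing in $\Sigma^Y$.

We also use Burnside's transfer and fusion theorems, and the following standard facts (Aschbacher, 2000).

- A group of odd order acted on by an elementary abelian 2-group is generated by the fixed points of the subgroups of index at most two.
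- Given a normal subgroup, every component either lies in it or centralizes it.
- In a central product of quasisimple groups, soluble normal subgroups are central.
- $F^*(G)$ is generated by the components and the groups $O_p(G)$, and contains its own centralizer.

**Lemma B.1.**

(a) *Every $H$-invariant partition of $\Omega$ consists of the translates of a box.*

(b) *The normalizer of $T$ in $\mathrm{Sym}(\Omega)$ is the direct product of $\mathrm{AGL}(V_2)$, $\mathrm{AGL}(V_3)$, and $\prod_{N_i\ge5}S_i$ extended by the permutations of those axes that preserve length.*

(c) *The normalizer of $H$ in $\mathrm{Sym}(\Omega)$ is $H\rtimes\Lambda$, and its centralizer is $E$.*

*Proof.* (a) Invariant partitions correspond to subgroups of $H$ that contain a point stabilizer $H_x$. Suppose such a subgroup has an element moving $x_i$, where $i\in I$. It then contains two distinct point stabilizers of $S_i$, and hence $S_i$. So the subgroup is $H_xH_U$ for some box $U$.

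(b) A permutation normalizing $T$ normalizes $V_2$ and $V_3$, and permutes the nonabelian factors $T_i$. The partition of $\Omega$ by the value of one of these coordinates is the orbit partition of the product of the other factors. So the permutation acts coordinatewise, up to permuting long axes of equal length, and it acts affinely on each $V_p$. The reverse inclusion is clear.

(c) The normalizer of $H$ normalizes $T$. A linear map normalizing $H_p$ preserves its fixed space and permutes its nontrivial simple submodules, which are the $\Omega_i$. With (b), this gives the normalizer. The centralizer of a transitive group has as many elements as a point stabilizer has fixed points, and $H_x$ fixes $|E|$ points. ∎

**Lemma B.2.** *Let $p\in\{2,3\}$, and let $Y$ be a product of axes, none of length two if $p=2$. Let $\mathcal M$ be an additive group of functions from $Y$ to an $\mathbb F_p$-vector space, closed under legal permutations of $Y$. If $\mathcal M$ contains a nonconstant function, then it contains $v\,d_J$ for some $v\ne0$ and some $p$-admissible $J$.*

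*Proof.* Suppose $d_Jc\in\mathcal M$, where $c$ is a nonconstant function of the axes outside $J$. Initially $J=\emptyset$. Choose $j\notin J$ and $a,a'\in\Omega_j$ such that $c'=c|_{x_j=a}-c|_{x_j=a'}$ is nonzero. Subtracting from $d_Jc$ its image under the transposition $(a\,a')$ gives
$$d_J\,\big(\mathbf 1[x_j=a]-\mathbf 1[x_j=a']\big)\,c'\in\mathcal M.$$
Hence $d_{J\cup\{j\}}c'\in\mathcal M$. Repeating this yields $v\,d_J\in\mathcal M$ with $v\ne0$ constant and $J\neq\emptyset$.

Suppose $|J|\ge2$ and $p\mid N_j$ for some $j\in J$. Then
$$\sum_{a\ne0}\big(\mathbf 1[x_j=a]-\mathbf 1[x_j=0]\big)\equiv1\pmod p,$$
so $v\,d_{J\setminus\{j\}}\in\mathcal M$. We delete such axes until $J$ is $p$-admissible. ∎

Finally, we recall the exceptional action on six points. The transitive copies of $\mathrm{PGL}_2(5)\cong\mathrm{Sym}(5)$ in $\mathrm{Sym}(\mathbb Z_6)$ are the stabilizers of the six 1-factorizations of $K_6$. The cycle $k\mapsto k+1$ preserves exactly one of them:
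$$01|23|45,\quad 12|34|05,\quad 03|15|24,\quad 14|02|35,\quad 25|13|04.$$
This factorization is also preserved by $k\mapsto-k$ and by $(0\,1)(2\,4)(3\,5)$. So the legal group $\{k\mapsto\pm k+c\}$ of a $2\times3$ array lies in exactly one such copy, and that copy contains the projective map, which is illegal. The legal group corresponds to the maximal subgroup $\mathrm{Sym}(2)\times\mathrm{Sym}(3)$ of $\mathrm{Sym}(5)$.

### B.2 Proof of Proposition 3.3

Put $G_p=G\cap\mathrm{GL}(V_p)$, so $G_p>H_p$. A linear map normalizing $H_p$ normalizes $H$. Hence $(*)$ gives $\mathrm N_{G_p}(H_p)=H_p$.

We have $d_{\{j\}}\equiv1+x_j\pmod 3$ when $N_j=3$, and $d_{\{j\}}\equiv1+\phi_j\pmod 2$ when $N_j=4$. Since $G$ contains all translations, it suffices to find the linear part of a shear, or a twisted shear.

**The case $p=3$.** The abelian 2-group $H_3$ is self-normalizing, so it is a Sylow subgroup of $G_3$. By Burnside's transfer theorem it has a normal complement, which is nontrivial and of odd order. Therefore some $g\ne1$ of odd order commutes with a subgroup $A\le H_3$ of index at most two.

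As $g$ is not diagonal, two coordinate characters agree on $A$. So $A=\{h:h_i=h_j\}$ for some $i\ne j$, and no other two coordinate characters agree on $A$. It follows that $g$ is an element of order three in $\mathrm{GL}(\Omega_i\oplus\Omega_j)$.

If the line fixed by $g$ is a coordinate line, then $g$ is an elementary matrix. Otherwise $g$ and its conjugate by $\operatorname{diag}(1,-1)$ fix different lines, and so generate $\mathrm{SL}_2(3)$. In both cases $G$ contains $x_i\mapsto x_i+x_j$ or $x_j\mapsto x_j+x_i$, as required.

**The case $p=2$.** For an axis $i$ of length four, write $V_2=\Omega_i\oplus V'$, where $V'$ is the sum of $E$ and the other planes $\Omega_j$. Call $1+\theta$ *triangular* if, for some $i$, $\theta$ is a nonzero element of $\operatorname{Hom}(V',\Omega_i)$ or of $\operatorname{Hom}(\Omega_i,V')$, extended by zero.

*Step 1: a triangular element suffices.* In either Hom-space, the maps $\theta$ with $1+\theta\in G_2$ form an $H_2$-submodule. The group $\mathrm{GL}(\Omega_j)$ spans $\operatorname{End}(\Omega_j)$, and $\rho_j+\rho_j^2$ is the projection onto $\Omega_j$. So a nonzero submodule contains one of $u_i\phi_j$, $u_i\ell$, $u_j\phi_i$ or $e\phi_i$. Each of these gives the linear part of a shear. From now on, assume that $G_2$ has no triangular element.

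*Step 2: different planes are not fused.* Let $P$ be the group generated by all the $\rho_i$. Its normalizer permutes the planes and preserves $E$, so it normalizes $H_2$. Thus $\mathrm N_{G_2}(P)=H_2$, and $P$ is an abelian Sylow 3-subgroup of $G_2$. By Burnside's fusion theorem, $\rho_i$ is not conjugate in $G_2$ to $\rho_j^{\pm1}$ for $j\ne i$.

*Step 3: an illegal transvection.* The group $H_2$ is generated by transvections and is not normal in $G_2$. So there is a transvection $t\in G_2\setminus H_2$. For each axis $i$ of length four, write
$$t=1+(a+a')(\alpha+\alpha'),$$
where $a\in\Omega_i$, $a'\in V'$, $\alpha(V')=0$ and $\alpha'(\Omega_i)=0$. Then $\alpha(a)=\alpha'(a')$. Call $i$ *active* if $(a,\alpha)\ne(0,0)$. Some axis is active, since otherwise $t$ centralizes $H_2$. Let $i$ be active.

If $\alpha=0$, then $t\rho_it\rho_i^{-1}=1+(a+\rho_ia)\alpha'$ is triangular. If $a=0$, the same product equals $1+a'(\alpha+\alpha\rho_i^{-1})$, which is also triangular. So $a\neq0$ and $\alpha\ne0$.

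Suppose $\alpha(a)=1$. Then $t$ and $\mathrm{GL}(\Omega_i)$ fix $V'\cap\ker\alpha'$ pointwise, and they generate a proper overgroup of $\mathrm{GL}(\Omega_i)$ in $\mathrm{GL}(\Omega_i\oplus\langle a'\rangle)\cong\mathrm{GL}_3(2)$. The only such overgroups are the stabilizer of $\Omega_i$, the stabilizer of $a'$, and the whole group. Each contains a triangular element. So $\alpha(a)=0$.

Now $t_i=1+a\alpha$ lies in $H_2$ and commutes with $t$, and
$$tt_i=1+a\alpha'+a'\alpha+a'\alpha'.\tag{1}$$
This element is neither trivial nor triangular, so $a'\ne0$ and $\alpha'\ne0$.

*Step 4: only one axis is active.* Put $t_i'=\rho_it_i\rho_i^{-1}$. Since $\alpha(\rho_i^{\pm1}a)=1$, both $t_it_i'$ and $t_i't$ have order three. If a second axis $j$ were active, then
$$t_i,\ t_i',\ t,\ t_j',\ t_j$$
would satisfy the Coxeter relations of $\mathrm{Sym}(6)$. The elements $t_it_i'$ and $t_j't_j$ would be images of 3-cycles, and hence conjugate. This contradicts Step 2.

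So $a'\in E$, and $\alpha'$ is a linear form on $E$. After conjugation by $\mathrm{GL}(\Omega_i)$ we have $a=u_i$ and $\alpha=\phi_i$. Then (1) is a twisted shear. ∎

### B.3 Proof of Proposition 3.4

Put $P=O_p(G)$ and $V=O_p(H)$. By maximality, $G=PH$. So $PV$ is a normal $p$-subgroup of $G$, and $P\cap H=V$. Again by maximality, no $H$-invariant subgroup lies strictly between $V$ and $P$. Since $\mathrm N_P(V)>V$, it follows that $V$ is normal in $G$ and that $P/V$ is elementary abelian.

Write $\Omega=V\times Y$. Then $G$ acts on $Y$, and we claim that $P$ acts trivially. By Lemma B.1(a), the orbits of $P$ on $Y$ are the translates of a box $U$ whose size is a power of $p$. Suppose $|U|>1$. The axes of $p$-power length at most four belong to $V$, so $U$ has an axis of length at least five. A transposition on that axis fixes more than half of $U$. But it normalizes the regular abelian group that $P$ induces on $U$, so its fixed points correspond to a proper subgroup of that group. This contradiction proves the claim.

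In particular $V\neq0$, so $p\in\{2,3\}$. Each $g\in P$ has the form
$$g(v,y)=(A_gv+b_g(y),\,y),$$
where $A_g$ is the automorphism that $g$ induces on $V$. The kernel of $g\mapsto A_g$ is $H$-invariant and contains $V$, so it is $P$ or $V$.

Suppose the kernel is $P$. By Lemma B.2, some $b_g$ equals $v\,d_J$, with $v\ne0$ and $J$ $p$-admissible. If $p=2$ and $v\in E$, then $g$ is a shear. Otherwise $v$ has a nonzero component on some axis $i\in I$. Subtract from $v$ its image under $\rho_i$, or under the sign change of $x_i$ when $p=3$. This leaves a nonzero vector of $\Omega_i$. Conjugation by $\mathrm{GL}(\Omega_i)$ then gives a shear with $\tau=\tau_i$.

Suppose the kernel is $V$, and take $g\in P\setminus V$. For $h\in H_Y$, the elements $g$ and $h^{-1}gh$ have the same linear part. So $b_g\circ h-b_g$ is a constant $c(h)$, and $c:H_Y\to V$ is a homomorphism. It vanishes on elements that have a fixed point and on elements of order prime to $p$. These generate $H_Y$, because $Y$ has axes of length two only when $p=3$. Hence $b_g$ is constant, and $A_g\in(G\cap\mathrm{GL}(V))\setminus H$. Proposition 3.3 now applies. ∎

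### B.4 Proof of Proposition 3.5

We first treat a special case.

**Lemma B.3.** *Let $H$ be maximal in $G$, and let $Q\not\le H$ be the product of a conjugacy class of components of $G$. Suppose the only $G$-invariant partition strictly finer than the $Q$-orbits is the partition into points. Then the $Q$-orbits are the translates of a box $U$, and one of the following holds.*

(α) *$U=\Omega_i$ with $N_i\ge5$, the group $Q$ contains $T_i$ and induces $T_i$ on each orbit, and $G$ contains a shear.*

(β) *$U=\langle e\rangle\times\Omega_i$ with $N_i=3$. For a suitable complement of $\langle e\rangle$ in $E$, we have $G=\mathrm{PGL}_2(5)\times H_Y$ and $Q=\mathrm{PSL}_2(5)$. In particular, $G$ contains a projective map.*

*Proof.* We have $G=QH$, and Lemma B.1(a) gives the box $U=F\times\prod_{j\in J}\Omega_j$. Write $\Omega=U\times Y$. Since $H_Y$ normalizes $Q$, the group $Q$ induces the same group $\Sigma$ on every fibre $U\times\{y\}$. The stabilizer of a fibre in $G$ induces $L=\Sigma H_U$ on it, and $L$ is primitive by hypothesis.

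*Step 1: $\Sigma$ is simple and is the socle of $L$.* If $L$ were affine, its translation group would lie in $\Sigma$ and be central there. This is impossible, since the translation group is self-centralizing and $\Sigma$ is perfect. So $L$ has no nontrivial abelian normal subgroup. Hence $\Sigma$ is a direct product of nonabelian simple groups, and lies in the socle.

The group $H_U$ contains a regular abelian subgroup. So (L) embeds $L$ in $\mathrm{Sym}(m)\wr\mathrm{Sym}(l)$, with $m\ge5$. We show that $H_U$ lies in the base group $\mathrm{Sym}(m)^l$.

An element outside the base group fixes at most a fraction $1/m$ of the points. A transposition on an axis $j\in J$ fixes at least a third of them, so it lies in the base group.

Now suppose that $e\in F$ moves a nonempty set $\Gamma$ of the $l$ coordinates. It swaps them in pairs, so it acts on $\{1,\dots,m\}^\Gamma$ nontrivially and with a fixed point. But $H_U$ commutes with $e$, so it preserves $\Gamma$ and acts transitively on $\{1,\dots,m\}^\Gamma$. A permutation that commutes with a transitive group and has a fixed point is trivial, which is a contradiction.

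Thus $L$ lies in the base group, and primitivity forces $l=1$.

*Step 2: the possibilities for $\Sigma$.* If $U$ has an axis of length at least five, a transposition on it fixes a fraction at least $3/5>1/\sqrt3$ of the points. Since $L$ is almost simple and 2-transitive, (BG) gives $\Sigma=\mathrm{Alt}(U)$.

Otherwise $R=F\times\prod_{j\in J}T_j$ is regular and abelian, of exponent dividing six. By (L), either $\Sigma$ is $\mathrm{Alt}(U)$ or $M_{12}$, or $R$ is cyclic and so $|U|=6$. In degree six the only further possibility is $\mathrm{PSL}_2(5)$.

In all cases $|L:\Sigma|\le2$, so $H_U\cap\Sigma\ne1$. If $\Sigma=M_{12}$, then $L=M_{12}$, and no nonidentity element fixes five points. This excludes the shape $3\times4$, so $U$ then has shape $2\times2\times3$.

By (S), $Q$ is a product of copies of $\Sigma$ supported on the parts of an $H_Y$-invariant partition of $Y$. Since $Q$ is self-normalizing in $\Sigma^Y$, we have
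$$H_U\cap\Sigma\le Q.\tag{2}$$

*Step 3: the partition has several parts.* Take a nonidentity element of $H_U\cap\Sigma$ and restrict it to one part. By (2), the restriction lies in $Q\setminus H$, so together with $H$ it generates $G$. Hence $L=H_U$. As $L$ is primitive and almost simple, $U=\Omega_i$ with $N_i\ge5$, and $\Sigma=T_i$.

By (2), $Q$ now consists of all functions $Y\to T_i$ that are constant on the parts. The parts are the translates of a proper box of $Y$. So either a coordinate $x_j$ with $j\in I\setminus\{i\}$, or some form $\ell$, is constant on each part. The function $(-1)^\ell$ equals $d_{J'}$ for a nonempty $J'\subseteq B$. In both cases $Q$ contains a shear, and (α) holds.

*Step 4: the partition has one part.* Now $Q\cong\Sigma$ acts faithfully on each fibre. The box $U$ is not a single axis, since (2) would then give $Q=T_i\le H$.

Suppose $\Sigma$ is $M_{12}$ or $\mathrm{Alt}(6)$. Then $U$ has an axis $i$ of length three, and $|H_U|$ is $24$ or $12$. By (2), $T_i\le Q$. Since $9$ divides $|Q|$, it divides $|\mathrm N_Q(T_i)|$. As $Q\cap H\le H_U$, we get $\mathrm N_G(T_i)>H$. So $T_i$ is normal in $G$, which contradicts the simplicity of $Q$.

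In the remaining cases, the normalizer of $\Sigma$ in $\mathrm{Sym}(U)$ maps isomorphically onto the automorphism group of $\Sigma$. Identify $Q$ with $\Sigma$ by restriction to the fibre over a point $y_0$. Each $h\in H_Y$ induces an automorphism of $Q$ that commutes with those induced by $H_U$. By Lemma B.1(c), this automorphism is conjugation by a unique $\theta(h)\in F$.

The homomorphism $\theta$ vanishes on the stabilizer of $y_0$. It therefore vanishes on the normal closure of that stabilizer, which contains $S_j$ for all $j\in I\setminus J$. Replace the complement $F'$ by $\{z+\theta(z):z\in F'\}$. The new $H_Y$ centralizes $Q$. Hence $G=L\times H_Y$, and $H_U$ is maximal in $L$.

Suppose $\Sigma=\mathrm{Alt}(U)$. Omitting a shortest axis of $U$ gives a box $U'$ with $3\le|U'|<|U|$. The stabilizer in $L$ of the partition into translates of $U'$ is a proper subgroup. It contains $H_U$, and also a 3-cycle inside one part, which is illegal. This contradicts maximality.

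So $\Sigma=\mathrm{PSL}_2(5)$. Since $H_U$ contains a 6-cycle, $L=\mathrm{PGL}_2(5)$. The last paragraph of Section B.1 now gives (β). ∎

We can now prove the proposition. Let $Q$ be the product of the conjugates of a component not contained in $H$. Its orbits are the translates of a box $U$. Among the $G$-invariant partitions strictly finer than these orbits, choose a maximal one. Let $Z$ be its box, and let $G_0$ be the kernel of the action of $G$ on its parts. By Lemma B.3, it suffices to show that $|Z|=1$.

Since $Q\not\le G_0$, the two groups commute. So $G_0$ induces a semiregular group on each $Q$-orbit. As $H_Z\le G_0$, the box $Z$ is a subspace of $E$. The orbits of $G_0$ have size $|Z|$, so $G_0$ is a 2-group. Therefore $G_0\le O_2(G)\le H$, which gives $G_0=Z$. Moreover, $Z$ is central in $G=QH$.

The group $G/Z$ acts faithfully on the array $\Omega/Z$, whose legal group is $H/Z$. It satisfies the hypotheses of Lemma B.3, with $QZ/Z$ in place of $Q$.

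In case (α), $U=Z\times\Omega_i$ and $T_i\le QZ$. Taking commutators gives $T_i\le Q$. Let $\Sigma$ be the group that $Q$ induces on $U$. It acts on $\Omega_i$ as $T_i$. The kernel $\Sigma_0$ of this action commutes with $Z$ and preserves each $Z$-orbit, so it is a 2-group, and hence central in $\Sigma$. Since $\Sigma=T_i\Sigma_0$ is perfect, $\Sigma=T_i$. Transitivity on $U$ forces $|Z|=1$.

In case (β), $|U|=6|Z|$ and $QH_U/Z\cong\mathrm{PGL}_2(5)$. The group $Q$ is a perfect central extension of $\mathrm{Alt}(5)$, so it is $\mathrm{Alt}(5)$ or $\mathrm{SL}_2(5)$. A point stabilizer in $QH_U$ maps isomorphically onto a point stabilizer $C_5\rtimes C_4$ of $\mathrm{PGL}_2(5)$.

The quotient $QH_U/Q$ is a 2-group and a quotient of $H_U$, so it is elementary abelian. Thus $Q$ contains the squares in the point stabilizer, and these generate a dihedral group of order ten. Since $\mathrm{SL}_2(5)$ has only one involution, $Q\cong\mathrm{Alt}(5)$. Its orbits then have at most six points, so $|Z|=1$. ∎

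### B.5 Proof of Theorem 3.1

**(a)** Replacing $G$ by a subgroup, assume that $H$ is maximal in $G$. If $H$ is normal, Lemma B.1(c) gives $G\cap\Lambda\ne1$, so $G$ contains a relabelling of prime order.

Assume $(*)$. By Propositions 3.4 and 3.5, we may suppose that $F^*(G)\le H$. Then $F^*(G)$ is normal in $H$, so $F^*(G)\le F^*(H)=T$. Each minimal normal subgroup of $H$ either lies in $F^*(G)$ or centralizes it, and so lies in it in both cases. Thus $F^*(G)=T$, and $G$ normalizes $T$.

By Lemma B.1(b), $G$ normalizes $\prod_{N_i\ge5}S_i$. Since $H$ is not normal, the factor $V_pH_p$ is not normal in $G$ for some $p\in\{2,3\}$. Its conjugates lie in $\mathrm{AGL}(V_p)$, and $G$ contains $V_p$. Hence $G\cap\mathrm{GL}(V_p)>H_p$, and Proposition 3.3 supplies a test permutation.

The statement about models follows by taking $G=\operatorname{Aut}(\Phi)$, since every test permutation is illegal.

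**(b)** For a relabelling, $H$ has prime index in $\langle H,g\rangle$. For a projective map, maximality was noted in Section B.1.

In each other case we give an $H$-invariant group $P$ containing $g$, such that no $H$-invariant subgroup lies strictly between $P\cap H$ and $P$. This suffices, because a subgroup $G_1$ between $H$ and $PH$ equals $(G_1\cap P)H$.

*Twisted shears.* For $0\ne a\in\Omega_i$, let $\alpha$ be the form on $\Omega_i$ with kernel $\{0,a\}$, and put $s_a=1+a\ell+e\alpha+e\ell$. Multiplying out gives $s_a^2=1$, and $s_as_b=s_{a+b}$ for $a\ne b$. Let $P$ be generated by $V_2$ and the $s_a$. Then $P/V_2$ has order four, and $\rho_i$ permutes its nonidentity elements transitively.

*Shears with $N_i\ge5$.* Let $\Gamma$ be $\Omega_j$ if $J=\{j\}\subseteq I$, and the set of values of $d_J$ if $J\subseteq B$. Then $H$ acts primitively on $\Gamma$. Take $P=T_i^\Gamma$. By (S), an $H$-invariant subgroup of $P$ that contains the diagonal is either the diagonal or $P$.

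*The remaining shears.* Let $V$ be $T_i$ or $\langle e\rangle$, according to $\tau$, and let $p$ be the order of $\tau$. Let $\mathcal M$ be the $\mathbb F_p$-span of the constants and the $H$-images of $f$. Take $P=V\otimes\mathcal M$, where $b\in P$ acts by $x\mapsto x+b(x)$. Then $P\cap H=V$, and $H$ is transitive on $V\setminus\{0\}$.

If $f=\ell$, then $P/V\cong V$ is a simple module. If $f=d_J$, then by Lemma B.2 an $H$-invariant subgroup properly containing $V$ contains some $v\,d_{J'}$, with $v\neq0$ and $\emptyset\ne J'\subseteq J$. Suppose $j\in J\setminus J'$. Then $|J|\ge2$, so $p\nmid N_j$. Summing over axis $j$ sends every member of $\mathcal M$ to a constant, but it sends $d_{J'}$ to the nonconstant function $N_jd_{J'}$. So $J'=J$, and the subgroup is $P$.

Finally, let $G=\langle H,g\rangle$. We use the classical orbit sum of a monomial. Choose distinct positive integers $\nu(x)$ for $x\in\Omega$, and let every output entry of $\Phi(X)$ be
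$$\sum_{k\in G}\ \prod_{x\in\Omega}X_{kx}^{\nu(x)},$$
computed from the first input channel. Different permutations give different monomials, so $\operatorname{Aut}(\Phi)=G$. ∎

### B.6 Proof of Theorem 3.2

Since $\sigma$ is injective, the layer commutes with $g$ iff $W_{gx,gy}=W_{x,y}$ for all $x,y$. The $H$-orbits on pairs are the patterns. So the layer is PE iff $W$ depends only on the pattern, as in Hartford et al. (2018). Assume this from now on.

A relabelling is a symmetry iff it preserves $w$.

A twisted shear is linear, so it acts on the difference $(z,v)\in E\times\Omega_i$ of a pair. If $\ell(z)=0$, it fixes $(z,v)$ when $v\in\{0,u_i\}$, and otherwise sends it to $(z+e,v)$. If $\ell(z)=1$, it exchanges $(z,0)$ with $(z+e,u_i)$, and preserves the pattern when $v\notin\{0,u_i\}$. So it is a symmetry iff condition 5 holds for the same $i,e,\ell$.

**Each condition gives an illegal symmetry.** Conditions 1 and 5 have just been treated. Under condition 2 or 4, apply $\tau_i$ or $\tau_e$, respectively, only at the positions with $x_j=0$. Under condition 3, apply $\tau_i$ only at the positions where $\ell=1$.

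If both members of a pair are treated, or neither is, its pattern is unchanged. If exactly one is treated, then $j\in A$ under conditions 2 and 4, and $\ell(z)=1$ under condition 3. The assumed identity then shows that the weight is unchanged.

**An illegal symmetry forces one of the conditions.** By Theorem 3.1, the layer commutes with a test permutation. Relabellings and twisted shears give conditions 1 and 5.

A projective map generates $\mathrm{PGL}_2(5)\times H_Y$ together with $H$, and the first factor is 2-transitive on $\langle e\rangle\times\Omega_i$. The members of a pair with $\ell(z)=1$ differ in this coordinate whether or not $x_i=y_i$. This gives condition 3.

Consider a shear $x\mapsto\tau^{f(x)}x$, and let $p$ be the order of $\tau$. It remains a symmetry if $\tau$ is replaced by an $H$-conjugate, or if $f$ is replaced by an $\mathbb F_p$-linear combination $f'$ of constants and $H$-images of $f$. There are two cases.

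- Suppose $f=d_J$ and there is $j\in J\cap I$. Given a pair with $x_j\ne y_j$, choose $a_k\ne x_k$ for each $k\in J$, with also $a_j\ne y_j$. Let
$$f'(\xi)=\prod_{k\in J}\big(\mathbf 1[\xi_k=x_k]-\mathbf 1[\xi_k=a_k]\big).$$
  Then $f'(x)=1$ and $f'(y)=0$.
- Otherwise $\tau=\tau_i$, and $f$ is $\ell$ or $(-1)^\ell$. A pair with $\ell(z)=1$ has $f(x)\not\equiv f(y)\pmod p$. So again some $f'$ satisfies $f'(x)=1$ and $f'(y)=0$.

In both cases, $W_{\tau'x,y}=W_{x,y}$ for all these pairs and all $H$-conjugates $\tau'$ of $\tau$. For $\tau=\tau_e$ this is condition 4. For $\tau=\tau_i$, take a pair with $x_i=y_i$ and a conjugate that moves $x_i$. This gives condition 2 or 3. ∎

### B.7 Proof of Theorem 2.1

Let $D=2$. If $N,M\ge3$, the test permutations are the two shears and, when $N=M$, matrix transposition. So (a) is a case of Theorem 3.1.

For (b), apply Theorem 3.2. Condition 5 needs three axes and cannot occur. If $(N,M)\ne(2,2)$, conditions 2–4 amount to $w_4=w_2$ or $w_4=w_3$, and condition 1 amounts to $N=M$ and $w_2=w_3$. If $N=M=2$, only condition 1 can occur. The group $\Lambda=\mathrm{GL}_2(2)$ then permutes the patterns of $w_2,w_3,w_4$ arbitrarily, so the layer is exchangeable iff these three weights are distinct. ∎
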